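# Identifiability of explanatory latent variables in structural equation models with feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized likelihood with an unrestricted path matrix has been proposed as a way to decide which latent variables of a structural equation model are explanatory and which are outcomes. We ask when this classification is identifiable. We consider Gaussian models of fixed dimension with independent errors. The true diagram is locally identified, and every variable in it can be reached from an explanatory one. Feedback is allowed, and competing diagrams are arbitrary.

We show that an outcome becomes explanatory in an equally sparse representation, on a parameter set of positive measure, exactly when the model leaves its diagonal precision entry unconstrained. If the true diagram has no reciprocal pair, then all sparsest representations classify all variables correctly, for almost every parameter, if and only if every outcome is the center of a v-structure or descends from one. With a regular measurement model and the usual tuning rates, the same condition governs the global SCAD maximizers. With reciprocal pairs, a rank condition and a rule for breaking ties take its place.

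*Keywords:* Explanatory variables, Feedback, Identifiability, SCAD, Structural equation models

## 1. Introduction

A structural equation model (SEM) usually begins with a division of the latent variables into explanatory variables and outcomes. Zhang, Tian and Tang [15] proposed to estimate this division. They regress each latent variable on all the others, penalize the coefficients, and read off the explanatory variables from the zero rows of the estimated matrix. Their oracle theorem assumes a nonsingular Fisher information. However, their $q^2$ structural parameters enter the likelihood only through a $q\times q$ covariance matrix, so this assumption fails whenever $q\ge2$. It therefore remains to find out when the division can be recovered at all.

If all diagrams are acyclic, the answer is a routine consequence of the theorem of Verma and Pearl [14]. Ng et al. [12] admitted cyclic competitors to an acyclic truth, under a condition on its triangles. For diagrams with feedback, Richardson [13] characterized equality of conditional independence relations. Ghassami et al. [9] described equality of Gaussian models by sequences of local moves, and Améndola et al. [3] and Johnson and Semnani [10] gave sufficient conditions for equality up to closure.

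Sparse estimation confuses two diagrams as soon as their models overlap in full dimension. This relation is called quasi-equivalence in [9], and consistency up to it is established in [9] and, with latent confounders, by Khorasani et al. [11]. Asiaee et al. [4] proved a related result for acyclic diagrams with correlated errors. These results do not say which variables keep their roles within an equivalence class. Examples 2 and 3 below show that neither conditional independence nor the moves of [9] give the answer.

We answer the question for locally identified diagrams in which every variable descends from an explanatory one. The variables that can pass for explanatory fall into disjoint classes, one for each true explanatory variable, and any choice of one variable per class occurs. The classes can be found by a rank computation. When the true diagram has no reciprocal pair, they can be read from the diagram, and an explanatory variable that is alone in its class generically keeps its role in every sparsest representation.

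Section 2 states the results, Section 3 explains how to apply them, and Section 4 gives examples. Section 5 describes what is left open. The proofs are in Appendices A and B.

## 2. Selection of explanatory latent variables

### 2.1. Model formulation

As in [15], we observe $n$ independent copies of $y$, where

$$y=\mu+\Lambda\omega+\epsilon,\qquad \omega=\Pi\omega+\delta. \tag{1}$$

The errors $\epsilon\sim\mathcal N_p(0,\Psi_\epsilon)$ and $\delta\sim\mathcal N_q(0,\Psi_\delta)$ are independent and have positive diagonal covariance matrices, with $\Psi_\delta=\mathrm{diag}(\gamma_1^2,\dots,\gamma_q^2)$. The matrix $\Pi=(\pi_{ij})$ has zero diagonal, and $I-\Pi$ is invertible.

The *diagram* $G$ of $\Pi$ has an edge $j\to i$ when $\pi_{ij}\ne0$. Its number of edges is $|G|$, and $F_i$ denotes the set consisting of $i$ and its parents. Each variable counts as its own ancestor and descendant. We use the following terms.

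- A variable is *explanatory* if it has no parent, and an *outcome* otherwise. The set of explanatory variables of $G$ is $\mathcal X$. It includes the isolated variables, which are generically recognized by their zero correlations.
- The diagram is *rooted* if every variable has an explanatory ancestor.
- A *reciprocal pair* consists of edges $i\to j$ and $j\to i$.
- A *v-structure* with center $c$ is $a\to c\leftarrow b$, with $a$ and $b$ distinct and nonadjacent.

For $x,z\in\mathbb R^q$, write $xz=(xz^\top+zx^\top)/2$ and $x^2=xx^\top$. A product of subspaces means the span of such products. Let $e_1,\dots,e_q$ be the standard basis and $\mathbb R^F=\mathrm{span}\{e_a:a\in F\}$. If $\Pi_i$ is the $i$th row of $\Pi$ and $\Sigma=\mathrm{cov}(\omega)$, then

$$K=\Sigma^{-1}=\phi_G(v):=\sum_{i=1}^q v_i^2,\qquad v_i=(e_i-\Pi_i^\top)/\gamma_i\in\mathbb R^{F_i}. \tag{2}$$

We call $v$, or equivalently $(\Pi,\Psi_\delta)$, a *representation* of $K$. It is *sparsest* if no representation of $K$ has fewer edges. Any expression of $K$ as a sum of $q$ squares gives a representation: the $q$ vectors form an invertible matrix, so they can be ordered and signed to make its diagonal positive.

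The diagram has $d=q+|G|$ parameters, and "almost every" refers to Lebesgue measure on them. The derivative of $\phi_G$ has range

$$T=\sum_{i=1}^q v_i\,\mathbb R^{F_i}.$$

We call $G$ *locally identified* if $\dim T=d$ for some, and hence almost every, parameter. This is the information condition for the model with known diagram.

### 2.2. Identifiability of the classification

Call a variable $k$ *free* if $e_k^2\in T$ for almost every parameter. This is a rank condition, so otherwise $e_k^2\notin T$ for almost every parameter. Freeness means that the model places no equality constraint on $K_{kk}$. Sampling subjects with weight $\exp(-t\omega_k^2/2)$ changes $K$ to $K+te_k^2$, so it also means that the model withstands mild selection on $\omega_k$ in the sense of Aitken [1].

Explanatory variables are free. For $s\in\mathcal X$, let $\mathcal C_s$ be the set of free descendants of $s$.

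**Theorem 1 (Exchange).** *Let $G$ be rooted and locally identified. The sets $\mathcal C_s$ partition the free variables, and the following hold.*

*(i) For almost every parameter, the true representation is sparsest. The explanatory variables of any sparsest representation are free, and at most one lies in each $\mathcal C_s$. There is one in each $\mathcal C_s$ if and only if its diagram is rooted.*

*(ii) Choose any $k_s\in\mathcal C_s$ for each $s\in\mathcal X$. On a nonempty open set of parameters, $K$ has a representation with $|G|$ edges whose explanatory set is $\{k_s:s\in\mathcal X\}$.*

The proof shows that, for almost all values of the other parameters, the exchange in (ii) is possible once the explanatory variables have large enough variances.

**Theorem 2 (Graphical criterion).** *Let $G$ have no reciprocal pair. Then $G$ is locally identified, and $k$ is free if and only if no ancestor of $k$ is the center of a v-structure.*

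The first assertion is due to Améndola et al. [3].

Theorem 1 leaves room for a second kind of error. A competitor could draw an explanatory variable into a feedback loop and put no other variable in its place. The next theorem excludes this when the variable is alone in its class. The competitor may contain reciprocal pairs.

**Theorem 3 (Persistence).** *Let $G$ have no reciprocal pair, and let $j\in\mathcal X$ satisfy $\mathcal C_j=\{j\}$. For almost every parameter, $j$ is explanatory in every sparsest representation.*

The three theorems together give the following answer.

**Corollary 1.** *Let $G$ be rooted, with no reciprocal pair. All sparsest representations have explanatory set $\mathcal X$, for almost every parameter, if and only if every outcome has the center of a v-structure among its ancestors.*

### 2.3. Asymptotic properties

Let $\alpha$ collect the unknown measurement parameters, and let $\ell_0(\alpha,K)$ be the log-likelihood. Consider the global maximizers of

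$$\ell_0(\alpha,K)-n\sum_{i\ne j}p_{\lambda_n}(|\pi_{ij}|), \tag{3}$$

where $p_\lambda$ is the SCAD penalty [8] with constant $\kappa>2$. This function is nondecreasing, equals $\lambda t$ for $t\le\lambda$, and equals $(\kappa+1)\lambda^2/2$ for $t\ge\kappa\lambda$. We impose two conditions.

(C1) The pair $(\alpha,K)$ ranges over a compact set on which $K$ and $\Psi_\epsilon$ are positive definite. The true value is interior, is the only point giving the true law of $y$, and has nonsingular Fisher information for $(\alpha,K)$.

(C2) $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$.

Condition (C1) concerns only the factor model with unrestricted latent covariance. It does not restrict the diagram of $\Pi$.

**Proposition 1.** *Let $G$ be locally identified. For almost every parameter, under (C1) and (C2), with probability tending to one the diagrams of the global maximizers of (3) are exactly the diagrams of the sparsest representations of the true $K$.*

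That bounded penalties select sparsest representations is known in acyclic settings [4, 7]. We include a proof for (3) in order to transfer the results of Section 2.2.

**Theorem 4 (Consistency of the classification).** *Let $G$ be rooted and locally identified.*

*(i) Suppose that no outcome is free. For almost every parameter, under (C1) and (C2), with probability tending to one every global maximizer of (3) with the largest number of zero rows has explanatory set $\mathcal X$. If $G$ has no reciprocal pair, this holds for every global maximizer.*

*(ii) Suppose that some outcome is free. Then there is a rooted, locally identified diagram $H$ with $|H|=|G|$ such that no estimator of the explanatory set is consistent at almost every parameter of both $G$ and $H$.*

## 3. Computational procedure

For a diagram without reciprocal pairs, mark the centers of the v-structures and all their descendants. The unmarked variables are the free ones.

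For a general diagram, draw $v$ from a continuous distribution and form the matrix whose $d$ columns are the vectorized products $v_ie_a$, $a\in F_i$. With probability one, the diagram is locally identified exactly when this matrix has rank $d$, and $k$ is free exactly when appending $e_k^2$ does not raise the rank. No search over competing diagrams is needed.

The computation may be applied to the estimated diagram. By Lemma 1 below, all sparsest representations of a generic $K$ share the space $T$, and their diagrams have the same free variables. In the setting of Proposition 1, any global maximizer therefore gives a consistent estimate of the set of free variables.

## 4. Examples

**Example 1.** The diagram selected in [15] for the World Values Survey data is

$$\text{religious belief}\to\text{life}\leftarrow\text{job satisfaction}.$$

It satisfies the condition of Corollary 1.

The first simulation in [15] uses $\omega_1=2\omega_3+\delta_1$ and $\omega_2=\omega_1+3\omega_3+\delta_2$, with $\Psi_\delta=I$. There is no v-structure, so all three variables are free. Indeed, the same covariance is obtained with $\omega_2$ explanatory and

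$$\omega_1=\tfrac{11}{27}\omega_2+\delta_1',\qquad \omega_3=-\tfrac1{14}\omega_1+\tfrac3{14}\omega_2+\delta_3'.$$

No nondecreasing penalty prefers the true representation to this one. The recovery rates reported for that experiment therefore do not reflect identification by the criterion.

**Example 2.** Take $1\to2$ and the loop $2\to3\to4\to2$. Every outcome descends from the center of $1\to2\leftarrow4$, so the classification is identified. The only conditional independence is that of $\omega_1$ and $\omega_3$ given $(\omega_2,\omega_4)$. Each of the four variables is explanatory in some acyclic diagram with exactly this independence. Conditional independence thus says nothing about which variable is explanatory.

**Example 3.** Let $1$ point to each member of the loop $2\to3\to4\to5\to2$. Any two sets $F_i$ differ in at least two elements. The only applicable move of [9] is then reversal of the loop, which preserves $\mathcal X$. Yet there is no v-structure, so each of the five variables can replace $1$ on an open set of parameters.

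**Example 4.** Take $1\to2$, $1\to3$, $2\to3$ and the reciprocal pair $3\to4$, $4\to3$. Write $v_3=a+b$ with $a\in\mathbb R^{\{1,2\}}$ and $b\in\mathbb R^{\{3,4\}}$.

The first two equations put all symmetric matrices supported on $\{1,2\}$ in $T$. Hence $be_1,be_2\in T$, and so $b^2\in T$. Together with $v_4e_3$ and $v_4e_4$, this generically gives all symmetric matrices supported on $\{3,4\}$, and then $ae_3,ae_4\in T$. Thus $\dim T=9=d$ and every variable is free, although $3$ is the center of a v-structure. Theorem 2 therefore needs its hypothesis.

## 5. Discussion

For rooted, locally identified diagrams, Theorem 4 determines exactly when explanatory variables can be generically distinguished from outcomes. This can be possible even though the diagram itself is not identified, as in Example 2, where the loop can be reversed.

Two cases remain open. When the true diagram has reciprocal pairs, we do not know whether the rule for breaking ties in Theorem 4(i) is necessary. For diagrams that are not rooted, freeness is necessary for a variable to become explanatory, but it is not sufficient. In a directed cycle of length four all variables are free, while every generic sparsest representation needs four equations with two variables each.

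All our results concern generic parameters and fixed dimension. The asymptotic ones concern global maximizers, which an ECM algorithm need not find.

## Appendix A: Proofs of Theorems 1, 2 and 4

The first lemma is a dimension count of the kind used in [4, 11]. We use three standard facts about semialgebraic sets [5, Chapters 2 and 9]:

- A polynomial map does not raise dimension.
- A set of dimension $d$ is locally a smooth $d$-manifold outside a subset of smaller dimension.
- The points where a polynomial map has derivative of rank less than $d$ have an image of dimension less than $d$.

**Lemma 1.** *Let $G$ be locally identified, and let $\mathcal M$ be the set of precision matrices having a representation with at most $|G|$ edges. Fix a proper algebraic subset of the parameter space of each diagram with $|G|$ edges. For almost every parameter of $G$, the set $\mathcal M$ is a $d$-manifold near $K$. The sparsest representations of $K$ are finite in number, have $|G|$ edges, and avoid the fixed subsets. At each of them, with diagram $H$, the map $\phi_H$ is a local diffeomorphism onto a neighborhood of $K$ in $\mathcal M$.*

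*Proof.* The set $\mathcal M$ has dimension $d$. Remove its points near which it is not a $d$-manifold, the images of the fixed subsets, and the images of all points where some $\phi_H$ with $|H|\le|G|$ has rank less than $d$. What is removed has dimension less than $d$. Its preimage under $\phi_G$ is null, because $\phi_G$ is an immersion almost everywhere.

At a remaining $K$, each representation with at most $|G|$ edges has derivative of rank $d$. It therefore has exactly $|G|$ edges and gives a chart. Such representations are isolated within each diagram, and a discrete semialgebraic set is finite. □

We call such a $K$ *generic*. We choose the algebraic subsets so that the finitely many ranks used below take their generic values at every sparsest representation. We also arrange that, at each of them,

$$\begin{aligned}\{(I-\Pi)^{-1}\}_{ka}\neq0&\iff a\text{ is an ancestor of }k,\\ \Sigma_{ab}\ne0&\iff a\text{ and }b\text{ have a common ancestor}.\end{aligned}\tag{A.1}$$

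This is possible, as one sees by expanding $(I-\Pi)^{-1}$ for small positive coefficients.

**Proof of Theorem 1.** For distinct $s,s'\in\mathcal X$, the entry $\Sigma_{ss'}$ vanishes on the model. Its derivative in the direction $e_k^2$ is $-\Sigma_{sk}\Sigma_{ks'}$. By (A.1), a free variable has at most one explanatory ancestor. Since $G$ is rooted, the sets $\mathcal C_s$ partition the free variables.

(i) Let $K$ be generic, and let $H$ be the diagram of a sparsest representation. Both representations give the tangent space of $\mathcal M$ at $K$. If $k$ is explanatory in $H$, it follows that $e_k^2\in T$, so $k$ is free. Two members of $\mathcal C_s$ are correlated, so they cannot both be explanatory in $H$.

If $H$ is rooted, each $s\in\mathcal X$ has an explanatory ancestor in $H$. That variable is free and correlated with $s$, so it lies in $\mathcal C_s$. Conversely, suppose that each $\mathcal C_s$ contains an explanatory variable $k_s$ of $H$. Every variable shares an ancestor in $G$ with some $k_s$. It is then correlated with $k_s$, and so descends from $k_s$ in $H$.

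(ii) For $u=(v_i)_{i\notin\mathcal X}$ and $t\in\mathbb R^{\mathcal X}$, define

$$\Phi(u,t)=\sum_{i\notin\mathcal X}v_i^2+\sum_{s\in\mathcal X}t_se_s^2,\qquad \Phi'(u,t)=\sum_{i\notin\mathcal X}v_i^2+\sum_{s\in\mathcal X}t_se_{k_s}^2 .$$

The model corresponds to $\Phi$ with $t_s=\gamma_s^{-2}$. The derivative of $\Phi$ has range $T$ and does not depend on $t$. For almost every $u_0$, the map $\Phi$ therefore embeds a neighborhood of $(u_0,0)$ as a $d$-manifold $\mathcal S$ to which the constant vector fields $e_{k_s}^2$ are everywhere tangent. Their flows preserve $\mathcal S$ locally, so $\Phi'$ maps a neighborhood of $(u_0,0)$ into $\mathcal S$.

Let $z_s=z_s(u)$ be column $s$ of $(I-\Pi)^{-1}$. It is orthogonal to $v_i$ for $i\notin\mathcal X$. For $u$ near $u_0$, its entry at $k_{s'}$ is nonzero exactly when $s'=s$. Suppose that

$$\sum_{i\notin\mathcal X}v_ix_i+\sum_s c_se_{k_s}^2=0,\qquad x_i\in\mathbb R^{F_i}.$$

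Evaluating this quadratic form at $z_s$ gives $c_s=0$. Local identification then gives $x_i=0$. Hence $\Phi'$ is also a chart of $\mathcal S$ at $(u_0,0)$.

For $u$ near $u_0$ and small positive $t$, we can thus write $K=\Phi(u,t)=\Phi'(u',t')$ with $u'$ near $u_0$. Since $K$ is positive definite, evaluation at $z_s(u')$ gives $t_s'>0$. So $K$ is a sum of $q$ squares of vectors having $d$ nonzero entries in total. The vectors with a single nonzero entry are exactly the $\sqrt{t_s'}\,e_{k_s}$. Reordering gives the required representation. □

**Proof of Theorem 2.** The space $T$ does not depend on the $\gamma_i$, so set them equal to one. Call a product $e_ae_b$ *linked* if $a$ and $b$ are equal or adjacent. Because there is no reciprocal pair, the linked products correspond bijectively to the generators

$$e_av_b=e_ae_b-\sum_{c\to b}\pi_{bc}\,e_ae_c,\qquad a\in F_b,$$

of $T$. List the linked products in a column $m$ and the other products in a column $m'$. The generators are the entries of $(I-P)m-Qm'$, where each entry of $P$ and $Q$ is zero or a path coefficient.

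Take all path coefficients small and positive. Then $T$ is spanned by the entries of $m-\sum_{r\ge0}P^rQm'$. These are independent, which proves local identification. A linked product lies in $T$ exactly when its row of $\sum_rP^rQ$ vanishes. No cancellation is possible. So $e_k^2\in T$ exactly when no unlinked pair can be reached from $\{k,k\}$ by the moves

$$\{a,b\}\longmapsto\{a,c\},\qquad a\in F_b,\quad c\to b .$$

If $c$ and $c'$ are parents of $b$, possibly equal, two moves lead from $\{b,b\}$ to $\{c,c'\}$. Hence every pair of parents of every ancestor of $k$ is reached. A v-structure centered at an ancestor thus gives an unlinked pair.

Conversely, each move produces a pair inside $F_b$ for some ancestor $b$ of $k$. If no such $b$ is the center of a v-structure, all these pairs are linked. The equivalence holds on an open set of parameters, and so decides freeness. □

**Proof of Proposition 1.** Let the true matrix $K^o$ be generic. Write $\beta=(\alpha,K)$, let $\tilde\beta$ maximize $\ell_0$, and put $\Delta_n(\beta)=\{\ell_0(\tilde\beta)-\ell_0(\beta)\}/n$. Under (C1), standard likelihood theory gives $\tilde\beta-\beta^o=O_p(n^{-1/2})$ and $\Delta_n(\beta^o)=O_p(n^{-1})$. There is also a constant $c>0$ such that, with probability tending to one, $\Delta_n(\beta)\ge c\|\beta-\tilde\beta\|^2$ everywhere, and the Hessian of $\Delta_n$ has eigenvalues in $[c,1/c]$ on a fixed ball about $\beta^o$.

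Put $c_n=(\kappa+1)\lambda_n^2/2$, so that $nc_n\to\infty$. For large $n$, a parameter that does at least as well as the truth satisfies

$$\Delta_n(\beta)+\sum p_{\lambda_n}(|\pi_{ij}|)\le |G|c_n+\Delta_n(\beta^o).\tag{A.2}$$

Uniformly over such parameters, $\beta\to\beta^o$ in probability. With probability tending to one, each has at most $|G|$ coefficients exceeding $\kappa\lambda_n$ in modulus.

These two properties force $v$ to approach the set of sparsest representations. Indeed, $v$ is bounded by (2), and any limit point $v^*$ satisfies $\sum_i (v_i^*)^2=K^o$. A nonzero off-diagonal entry of $v^*$ keeps the corresponding coefficient away from zero, so there are at most $|G|$ such entries. Reordering $v^*$ gives a representation, so $v^*$ has at least $q+|G|$ nonzero entries. Its diagonal is therefore nonzero, and it is a sparsest representation.

Near a sparsest representation with diagram $H$, the edges of $H$ cost $|G|c_n$. Let $b$ be the sum of the moduli of the other coefficients. By (A.2), each of these is below $\lambda_n$ in modulus, and $\Delta_n(\beta)+\lambda_nb=O_p(n^{-1})$. Thus $\beta-\tilde\beta=O_p(n^{-1/2})$ and $b=o_p(n^{-1/2})$. Setting these coefficients to zero changes $\Delta_n$ by $O_p(n^{-1/2})b$ and saves $\lambda_nb$. This is a strict improvement if $b>0$.

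It remains to minimize $\Delta_n$ near $\beta^o$ subject to $K\in\mathcal M$. In a sufficiently small fixed chart, this function is strictly convex and has an interior minimizer tending to $\beta^o$, with probability tending to one. By Lemma 1, this minimizer has a preimage near each sparsest representation, with the same diagram. All these preimages have the same likelihood and penalty, so they are exactly the global maximizers. □

**Proof of Theorem 4.** In (i), $\mathcal C_s=\{s\}$ for all $s$. By Theorem 1(i), every sparsest representation has explanatory set contained in $\mathcal X$, and the true one attains $\mathcal X$. Proposition 1 gives the first assertion, and Theorem 3 gives the second.

In (ii), apply Theorem 1(ii) with some $k_s\ne s$, and choose a generic point of the open set. The resulting diagram $H$ is locally identified by Lemma 1 and rooted by Theorem 1(i). The map $\phi_H^{-1}\circ\phi_G$ is a diffeomorphism between open parameter sets. It preserves the law of $y$ and changes the explanatory set, so no estimator can be consistent almost everywhere on both sets. □

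## Appendix B: Second derivatives and the proof of Theorem 3

We construct a polynomial that depends only on $\mathcal M$ and $K$, and evaluate it in two representations. The space $L$ and the operator $A$ below are the kernel of the second fundamental form and the focal operator, both classical [2]. The use of such spaces to study uniqueness of decompositions goes back to Chiantini and Ciliberto [6].

For a locally identified diagram, define

$$N_i=\{u\in\mathbb R^{F_i}:u\,\mathbb R^{F_i}\subset T\},\qquad W_i=\mathbb R^{F_i}/N_i,\qquad r_i=\dim W_i .$$

We work at parameters where $\dim T=d$ and the $N_i$ have their generic dimensions. There the $N_i$ vary smoothly, and the local image of $\phi_G$ is a manifold. Clearly $v_i\in N_i$. If $r_i=0$, then $i$ is free.

For a tangent vector field $X$ and $Y\in T$, put $\mathrm{II}(Y,X)=2\partial_YX \bmod T$. If $Y=\sum v_iy_i$, then $\partial_Yv_i=y_i/2$, and hence

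$$\mathrm{II}\Big(\sum v_iy_i,\sum v_ix_i\Big)=\sum y_ix_i \bmod T .$$

The kernel of this form is $L=\bigoplus_i v_iN_i$. So $\mathrm{II}$ induces a nondegenerate, symmetric, vector-valued form on $W=T/L=\bigoplus_iW_i$, and the summands are orthogonal.

A star denotes the adjoint for this form, when it exists. A polynomial that annihilates an endomorphism $B$ also annihilates $B^*$. Therefore

$$\text{every eigenvalue of }B^*\text{ is an eigenvalue of }B.\tag{B.1}$$

If the field $X$ takes values in $L$, then $\partial_YX\in T$. By the product rule, its class modulo $L$ depends only on the value of $X$ at $K$. Denote this class by $A(X)Y$.

**Lemma 2.** *If $u\in N_i$, then $u^2\in L$. The map $J_u:W_i\to W$, $x\mapsto ux$, is well defined and has an adjoint, and $A(u^2)=J_uJ_u^*$. In particular, $A$ maps $L$ linearly into the endomorphisms of $W$, and $A(v_i^2)$ is the projection onto $W_i$.*

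*Proof.* Extend $u$ to a smooth section of $N_i$. Since $\partial_Yu\in\mathbb R^{F_i}$, we have $\partial_Y(u^2)=2u\,\partial_Yu\in T$. So $u^2\in L$. Polarization gives $N_iN_i\subset L$. Thus $J_u$ is well defined, and $L$ is spanned by such squares.

For fixed $x\in\mathbb R^{F_i}$, the field $ux$ is tangent, and $\mathrm{II}(Y,ux)=2(\partial_Yu)x \bmod T$. Hence $Y\mapsto2\partial_Yu \bmod N_i$ vanishes on $L$ and is the adjoint of $J_u$. The formula for $A(u^2)$ follows. Finally, $J_{v_i}$ is the inclusion of $W_i$. □

Define the polynomial $g(X)=\det A(X)$ on $L$. For generic $K$, both $L$ and $g$ are determined by $\mathcal M$. They are therefore the same for all sparsest representations.

**Lemma 3.** *Let $G$ have no reciprocal pair, let $j\in\mathcal X$, and let $k\ne j$. There are disjoint sets $\tau$, $R$ and $Z\subset\{j\}$, where $\tau$ is a nonempty set of ancestors of $k$ not containing $j$, with the following properties. For every $a\in\tau$, the members of $F_a\cap\tau$ are pairwise adjacent, and for almost every parameter*

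$$F_a\setminus\tau=R\cup Z,\qquad r_a=|R|,\qquad \mathbb R^Z\subset N_a .$$

*Proof. Step 1: a limiting diagram.* Consider all limits of the tuple of subspaces $(N_a)$ along sequences with $\Pi\to0$ on which the dimensions are generic. This set is nonempty and closed. It is invariant under positive diagonal matrices $D$, since replacing each $v_a$ by $Dv_a$ replaces $N_a$ by $DN_a$.

Some limit lies in $e_j^\perp$ for every $a$ such that $e_j\notin N_a$ generically. To obtain it, shrink coordinate $j$ sufficiently at each term of a generic sequence. This only decreases the coefficients, because $j$ has no parents. Now apply $D=\mathrm{diag}(t^2,t^4,\dots,t^{2^q})$ to this limit and let $t\to\infty$. The exponents have distinct subset sums, so every subspace tends to a coordinate subspace.

We obtain a sequence of parameters, with all $\gamma_a=1$, along which

$$v_a\to e_a,\qquad N_a\to\mathbb R^{F_a^0},\qquad a\in F_a^0\subset F_a .$$

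Moreover, $j\in F_a^0$ only if $e_j\in N_a$ generically. Let $G^0$ be the subdiagram of $G$ defined by the sets $F_a^0$.

The map $(x_a)\mapsto\sum v_ax_a$ has an injective limit, since there is no reciprocal pair. Its inverse on $T$ is therefore bounded, and $L$ tends to $\bigoplus_a e_a\mathbb R^{F_a^0}$. Since $N_aN_a\subset L$, the members of $F_a^0$ are pairwise adjacent in $G^0$. From now on, identify $W_a$ with $\mathbb R^{F_a\setminus F_a^0}$.

*Step 2: one edge.* Let $b\to a$ in $G^0$. Choose $u\in N_a$ with $u\to e_b$, and put $K'=K-v_b^2+u^2\in L$. Then $K'-K\to0$.

The quadratic map $(u_c)\mapsto\sum u_c^2$ from $\prod N_c$ to $L$ has a derivative at $v$ with bounded inverse. By the inverse function theorem, $K'=\sum (v_c')^2$ with $v_c'\in N_c$ and $v_c'\to e_c$. Lemma 2 gives $A(K')=JJ^*$, where $J$ equals $J_{v'_c}$ on $W_c$. Since $J\to I$, (B.1) implies $g(K')\to1$.

On the other hand, $A(K')$ is the projection onto $\bigoplus_{c\ne b}W_c$ plus $J_uJ_u^*$. The latter has rank at most $r_a$. Hence $r_a\ge r_b$.

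Let $P:W_a\to W_b$ be $J_u$ followed by projection. Since $ue_l\to e_be_l$, the map $P$ converges. Its limit sends $e_l$ to $e_l$ if $l\in F_b\setminus F_b^0$, and to zero otherwise. If $r_a=r_b$, then

$$A(K')=\begin{pmatrix}I&\ast\\0&P\end{pmatrix}\begin{pmatrix}I&0\\ \ast&P^*\end{pmatrix},$$

so that $\det P\,\det P^*\to1$.

*Step 3: a cycle.* By Step 2, $r_a$ is constant along any directed cycle of $G^0$. Let $B$ be the product of the maps $P$ around the cycle. Then $B$ converges and $\det B\,\det B^*\to1$. By (B.1), $\det B^*$ is bounded. The limit of $B$ is therefore invertible, and so is the limit of each $P$. It follows that $F_a\setminus F_a^0$ is the same set for all $a$ on the cycle.

Restrict $G^0$ to the ancestors of $k$ in $G$ other than $j$. Let $\tau$ be a strongly connected component of this restriction with no incoming edge. Then $F_a^0\subset\tau\cup\{j\}$ for $a\in\tau$, and $R=F_a\setminus F_a^0$ does not depend on $a\in\tau$. Since $a\in F_a^0$, the set $R$ is disjoint from $\tau$.

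If $j,b\in F_a^0$ and $b\ne j$, then they are adjacent in $G^0$, which forces $j\in F_b^0$. By strong connectivity, $Z=F_a^0\cap\{j\}$ is also independent of $a\in\tau$. All the assertions follow. □

**Proof of Theorem 3.** Let $K$ be generic. Suppose that $K=\sum w_i^2$ is a sparsest representation, with diagram $H$, in which $j$ has a parent $k$. Take $\tau$, $R$ and $Z$ from Lemma 3 for $G$, and fix $a\in\tau$.

By (A.1), $a$ is correlated with $k$, so they have a common ancestor in $H$. This is also an ancestor of $j$ in $H$. Hence $a$ is correlated with $j$ and descends from $j$ in $G$. By hypothesis $a$ is not free, so $|R|=r_a>0$.

Let a bar denote deletion of coordinate $j$, and define $f(X)=\det\bar X$ on $L$.

*Step 1: a common factor of $f$ and $g$.* Let $E=\mathrm{span}\{v_b:b\in\tau\}$. Generically, $E$ is the range of a $q\times|\tau|$ matrix $U$ whose rows in $\tau$ form the identity. Its other nonzero rows lie in $R\cup Z$.

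Let $L_\tau$ consist of the matrices $UBU^\top$, with $B$ symmetric and zero at the nonadjacent pairs of $\tau$. For $b\in\tau$, put $N_b'=U\mathbb R^{F_b\cap\tau}$, which contains $v_b$. Lemma 3 gives $N_b'N_b'\subset L_\tau$. Comparing dimensions, we find $\bigoplus_{b\in\tau}v_bN_b'=L_\tau$. Consequently

$$N_b'\,\mathbb R^{F_b}\subset L_\tau+E\,\mathbb R^{R\cup Z}\subset T .$$

So $N_b'\subset N_b$, and $r_b=|R|$ forces $N_b=N_b'\oplus\mathbb R^Z$. Thus

$$L':=\bigoplus_{b\in\tau}v_bN_b=L_\tau\oplus E\,\mathbb R^Z .$$

The map

$$L'\times\prod_{c\notin\tau}N_c\to L,\qquad (X,u)\mapsto X+\sum_{c\notin\tau}u_c^2,\tag{B.2}$$

is a local diffeomorphism at $X=\sum_{b\in\tau\setminus\{a\}}v_b^2$, $u_c=v_c$. At this point the matrix $B$ in the $L_\tau$ component of $X$ has corank one. Hence the equation $\det B=0$ defines, through (B.2), a connected analytic piece of hypersurface in $L$ passing through $K-v_a^2$.

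On this hypersurface $f$ vanishes. Indeed, deleting coordinate $j$ removes $u_j^2$ and the component in $E\,\mathbb R^Z$, and the remainder has rank at most $q-2$.

To see that $g$ also vanishes, extend $X$ to a field by keeping its coefficients in terms of $U$ fixed. The derivatives of $U$ have columns in $\mathbb R^{R\cup Z}$. Both $E\,\mathbb R^Z$ and $\mathbb R^Z\mathbb R^{R\cup Z}$ lie in $L$, the latter because it consists of constant tangent fields. So the range of $A(X)$ lies in the image of $\mathrm{range}(UB)\,\mathbb R^R$ in $W$. By Lemma 2, the rank of $A$ on the hypersurface is at most

$$(|\tau|-1)|R|+\sum_{c\notin\tau}r_c=\dim W-|R|<\dim W .$$

Some irreducible real factor $h$ of $f$ vanishes on this piece of hypersurface. The common zeros of coprime polynomials have codimension at least two. Hence

$$h\text{ divides }g,\qquad h(K-v_a^2)=0\ne h(K).\tag{B.3}$$

*Step 2: evaluation in the competing representation.* Let $x^2\in L$ with $\bar x\ne0$. The polynomial $f(X+tx^2)$ has degree one in $t$. So exactly one irreducible factor of $f$ varies in the direction $x^2$, and we say that $x$ belongs to that factor. By (B.3), $v_a$ belongs to $h$. If $x$ and $z$ belong to different factors, then

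$$0=\partial_{x^2}\partial_{z^2}\log f(K)=-(\bar x^\top\bar K^{-1}\bar z)^2.\tag{B.4}$$

Let $S$ be the set of ancestors of $j$ in $H$. The vectors $w_i$, $i\in S$, are independent and supported on $S$, so their span contains $e_k$. Since $j$ is explanatory in $G$ and $a$ is an ancestor of $k$ in $G$,

$$\bar v_a^\top\bar K^{-1}\bar e_k=\gamma_a\{(I-\Pi)^{-1}\}_{ka}\ne0 .$$

By (B.4), some $w_i$ with $i\in S$ belongs to $h$. Since $\bar K$ is positive definite, $f(K+tw_i^2)$ has degree exactly one in $t$, and hence so does $h(K+tw_i^2)$.

Lemma 2, applied to $H$, shows that $g(K+tw_i^2)$ is a power of $1+t$. By (B.3), $h(K+tw_i^2)$ divides this power, so it vanishes at $t=-1$. Therefore $f(K-w_i^2)=0$.

However, $K-w_i^2=\sum_{l\ne i}w_l^2$ is positive semidefinite. Its kernel is spanned by column $i$ of $(I-\Pi_H)^{-1}$, where $\Pi_H$ is the competing coefficient matrix. Entry $j$ of this column is nonzero by (A.1), because $i\in S$. Deleting row and column $j$ therefore leaves a positive definite matrix, so $f(K-w_i^2)>0$. This contradiction proves the theorem. □
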